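# Consensus, Herding and Lasting Disagreement in the Random Actions Model with Agent-Specific Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Random Actions model on a finite, strongly connected network in which initial opinions lie in $(0,1)$ and every agent has its own deterministic, nonincreasing sequence of step sizes. Let $m_t$ and $M_t$ be the smallest and largest step size at time $t$. We prove that the network herds in probability if and only if $\sum_t m_t^2=\infty$. If the increments of $1/m_t$ have a finite limit, consensus is reached almost surely if and only if $\sum_t m_t^2=\infty$ or $M_t\log t\to0$. Thus two kinds of agents, each of which would reach consensus on its own, can disagree forever when mixed. When every agent satisfies the same regularity condition, we determine which opinions converge and when the actions become unanimous. We also show that without regularity the model can herd in $r$th mean although almost every sample path diverges.

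## I. Introduction

Repeated averaging of opinions over a well-connected network leads to consensus [1], whereas real communities often stay divided. This is Abelson's cleavage problem [2]. Standard explanations include nonlinear responses to observed actions [3] and agents who never change their minds [4].

In the Random Actions (RA) model of Leshem and Scaglione [5], agent $i$ has a private opinion $x_{t,i}\in[0,1]$ and displays an action $a_{t,i}\sim\mathrm{Bernoulli}(x_{t,i})$. It then moves a fraction $\alpha$ of the way towards a weighted average of the actions it sees. On a strongly connected network the agents *herd*: all opinions tend to $0$, or all tend to $1$. Abrahamsson, Danev and Larsson [6] observed that the original argument does not justify almost sure convergence, and they supplied a proof. They also asked under which conditions consensus survives if the step size varies with time.

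Much is known when all agents share one sequence $\alpha_t$. A single agent is a time-dependent Pólya urn, which herds almost surely exactly when $\sum_t\alpha_t^2=\infty$ (Pemantle [7]). Sidorova [8] studied when herding has positive probability. She left open whether the opinion can tend to $0$ or $1$ while both actions keep occurring [8, Remark 3]. The closest work on networks is that of Aletti, Crimaldi and Ghiglietti [9], [10], whose process has an RA model with a common step size as a linear image. For common steps bounded away from $1$, they show that almost sure consensus is equivalent to $\sum_t\alpha_t=\infty$, and they extend Pemantle's criterion.

People, however, do not become set in their views at a common pace. Agent-specific step sizes appear in models anchored by stubborn agents [11], and in urn models where all steps have order $1/t$ (see, e.g., [12]). We consider networks without stubborn agents, in which the step sizes may have entirely different orders of magnitude.

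## II. Contributions

Our results for nonincreasing step sizes are as follows.

1. Herding in probability is decided by the smallest step size alone, whatever the strongly connected network (Theorem 1).
2. If the increments of $1/m_t$ have a finite limit, we obtain necessary and sufficient conditions for consensus in each mode of convergence considered in [6] (Theorem 3 and Table I). The last two cells of the table cannot occur with a common step size.
3. If the increments of every reciprocal step size have a finite limit, a limiting opinion of $0$ or $1$ almost surely comes with eventually unanimous actions. In the remaining case, an opinion converges exactly when that agent's step size is $o(1/\log t)$ (Theorem 4). For one agent this answers Sidorova's question within this class of sequences.
4. Without regularity, herding in mean does not imply almost sure convergence (Theorem 6). So the gap criticized in [6] occurs within the RA family itself.

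For reversible networks we also give a herding criterion for non-monotone step sizes bounded away from $1$ (Theorem 5).

**Table I.** Convergence for nonincreasing step sizes when $1/m_{t+1}-1/m_t$ has a finite limit.

| | $M_t\log t\to0$ | $M_t\to0$, $M_t\log t\not\to0$ | $M_t\not\to0$ |
|---|---|---|---|
| $\sum m_t^2=\infty$ | a.s. herding | a.s. herding | a.s. herding |
| $\sum m_t^2<\infty$ | a.s. consensus | consensus in $r$th mean, not a.s. | no consensus, even in probability |

We use several familiar ideas: duality with coalescing walks [13], the quadratic decay of the number of lineages [14], and a conditional variance bound of the kind used in [10], [15]. The scale $1/\log t$ is classical in stochastic approximation [16]. A statement related to Theorem 4(i), for a bandit algorithm with unequal arms, is in [17]. The new ingredients are estimates that hold however far apart the agents' time scales are.

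Section III defines the model, Section IV contains the results, and Section V gives the counterexample. Section VI concludes. The lemmas are proved in the appendix.

## III. Models and Definitions

### A. The RA model with agent-specific step sizes

Let $W$ be an irreducible row-stochastic $N\times N$ matrix, $N\ge1$. Write $\pi$ for its stationary distribution and $\eta$ for its smallest positive entry. For $t=0,1,\dots$ let
$$x_{t+1}=(I-A_t)x_t+A_tWa_t,\qquad A_t=\mathrm{diag}(\alpha_{t,1},\dots,\alpha_{t,N}).\tag{1}$$
Given $\mathcal F_t=\sigma(a_0,\dots,a_{t-1})$, the actions $a_{t,i}$ are independent Bernoulli$(x_{t,i})$ variables. The initial vector $x_0\in(0,1)^N$ and the step sizes are deterministic. **Unless stated otherwise, $\alpha_{t,i}\in(0,1)$ is nonincreasing in $t$.** Put
$$m_t=\min_i\alpha_{t,i},\quad M_t=\max_i\alpha_{t,i},\quad \ell_t=\frac1{m_t},\quad \delta_t=\sum_{u\ge t}m_u^2,\quad \rho_{t,i}=\prod_{u<t}(1-\alpha_{u,i}).$$
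By (1),
$$x_{t,i}\ge\rho_{t,i}x_{0,i},\qquad 1-x_{t,i}\ge\rho_{t,i}(1-x_{0,i}).\tag{2}$$

Some results need one of the following conditions.

- **(R0)** The increments $\ell_{t+1}-\ell_t$ are bounded.
- **(R1)** The increments $\ell_{t+1}-\ell_t$ have a finite limit.
- **(R2)** For every $i$, the increments $1/\alpha_{t+1,i}-1/\alpha_{t,i}$ have a finite limit $\beta_i$.

Condition (R2) implies (R1), because for large $t$ the value $m_t$ is attained among the agents with the largest $\beta_i$. It allows any mixture of constants, powers $c(t+t_0)^{-\gamma}$ with $0<\gamma\le1$, and negative powers of $\log(t+t_0)$.

The model *reaches consensus*, in a given mode of convergence, if $x_t\to\xi\mathbf 1$ for some random variable $\xi$. It *herds* if in addition $\xi\in\{0,1\}$ almost surely. As the opinions are bounded, convergence in probability is equivalent to convergence in $r$th mean for every $r>0$. The events of *eventual unanimity* are
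$$H_0=\{a_t=\mathbf 0\text{ for all large }t\},\qquad H_1=\{a_t=\mathbf 1\text{ for all large }t\}.$$

The letters $c,C$ denote positive constants that may change from line to line and do not depend on time indices. We use Lévy's zero–one law, the conditional Borel–Cantelli lemma and the Azuma–Hoeffding inequality [18].

### B. A martingale and its lineages

Let $P_t=I-A_t+A_tW$ and $\Phi(t,s)=P_{t-1}\cdots P_s$, so that $\mathbb E[x_t\mid\mathcal F_s]=\Phi(t,s)x_s$. Fix probability vectors $\nu_t$ with $\nu_t^\top=\nu_{t+1}^\top P_t$. Such an *absolute probability sequence*, a notion due to Kolmogorov (see [19]), is obtained as a subsequential limit of $e_1^\top\Phi(T,t)$ as $T\to\infty$. Define
$$q_t=\nu_t^\top x_t,\qquad b_t^\top=\nu_{t+1}^\top A_tW .$$
Then
$$q_{t+1}=\nu_{t+1}^\top(I-A_t)x_t+b_t^\top a_t=q_t+b_t^\top(a_t-x_t).\tag{3}$$
Hence $q_t$ is a bounded martingale, with an almost sure limit $q_\infty$. Any consensus value must equal $q_\infty$.

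A *lineage* is a random walk that runs backwards in time, independently of the actions. Suppose it is at agent $i$ at time $t+1$. With probability $1-\alpha_{t,i}$ it stays there. With probability $\alpha_{t,i}w_{ij}$ it *reads* the action $a_{t,j}$, and is then at $j$ at time $t$. Its law $\mu_t$ satisfies $\mu_t^\top=\mu_{t+1}^\top P_t$, that is,
$$\mu_{t,j}=\mu_{t+1,j}-f_{t,j}+\sum_i f_{t,i}w_{ij},\qquad f_{t,j}:=\alpha_{t,j}\mu_{t+1,j}.\tag{4}$$
Two lineages *collide* at step $t$ if they read the same action $a_{t,j}$.

## IV. Results

Herding in probability amounts to the collision of two lineages, and we treat it first. Eventual unanimity requires control of many lineages at once. Finally, when herding fails, consensus depends on how well each agent averages out the noise.

### A. Herding in probability

The first lemma shows that every lineage reads actions with nearly the probabilities $b_t$. The error is square-summable, uniformly in the starting point.

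**Lemma 1.** *We have*
$$\sup_{T,i}\ \sum_{t<T}\big\|\big(e_i^\top\Phi(T,t+1)-\nu_{t+1}^\top\big)A_t\big\|_1^2<\infty.\tag{5}$$
*Moreover, $\sum_t\|b_t\|_1^2$ and $\sum_tm_t^2$ converge or diverge together.*

The second lemma does not use monotonicity.

**Lemma 2.** *Let the step sizes be arbitrary numbers in $[0,\bar\alpha]$, where $\bar\alpha<1$, and suppose that (5) holds. If $\sum_t\|b_t\|_1^2=\infty$, the model herds in probability. Otherwise $\mathbb P(0<q_\infty<1)>0$.*

Together they give our first criterion.

**Theorem 1.** *For nonincreasing step sizes, the model herds in probability if and only if $\sum_tm_t^2=\infty$. If the series converges, then $\mathbb P(0<q_\infty<1)>0$.*

### B. Eventual unanimity

**Lemma 3.** *Suppose that $\limsup_t(\ell_{t+1}-\ell_t)<1$. Then for all large $s$, with the convention $1/\infty=0$,*
$$\mathbb P(H_0^c\mid\mathcal F_s)\le(N+C/\delta_s)\,\|x_s\|_1 .$$

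**Theorem 2.** *Let the step sizes be nonincreasing, with $\sum_tm_t^2=\infty$ and $\limsup_t(\ell_{t+1}-\ell_t)<1$. Then $\mathbb P(H_0\cup H_1)=1$, and the model herds almost surely.*

*Proof.* By Theorem 1, $q_\infty\in\{0,1\}$ and $\|x_s\|_1\to Nq_\infty$ in probability. Lemma 3 and Lévy's law give $1_{H_0^c}\le N^2q_\infty$ almost surely. Thus $H_0$ occurs almost surely on $\{q_\infty=0\}$. On $H_0$ we have $x_t\to\mathbf 0$, since $\sum_tm_t=\infty$. The case $q_\infty=1$ follows by exchanging the two actions. ∎

Section V shows that the strict inequality cannot be relaxed.

### C. The criterion for consensus

Put $s^+=s+2N\lceil\ell_s\rceil$, and call $[s,s^+)$ a *block*. Under (R0),
$$\ell_{s^+}\le C\ell_s,\qquad c\,m_s\le\sum_{s\le t<s^+}m_t^2\le C\,m_s.\tag{6}$$
The next two lemmas bound the reading probabilities from below and from above.

**Lemma 4.** *Assume (R0). For all $s$ and $j$,*
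$$\nu_{s,j}\ge c\,m_s/\alpha_{s,j},\qquad b_{s,j}\ge c\,m_s.\tag{7}$$
*If $[s,t)$ contains $n$ consecutive blocks, then for every $i$,*
$$\|e_i^\top\Phi(t,s)-\nu_s^\top\|_1\le2(1-c)^n.\tag{8}$$

**Lemma 5.** *Consider a lineage started at agent $i$ at time $t$.*

*(i) For $s<t$, we have $\sum_{s\le v<t}\|f_v\|_1\le C\,(1+(t-s)m_s)$.*

*(ii) Under (R2) there is an $s_0$ such that $\|f_v\|_1\le C\alpha_{s,i}$ whenever $s_0\le s\le v<t$. Moreover, $\|b_s\|_1\le Cm_s$ for $s\ge s_0$.*

These bounds show that small steps suppress the noise.

**Lemma 6.** *Assume (R0). If $M_t\to0$, then $x_t\to q_\infty\mathbf 1$ in probability. If $M_t\log t\to0$, the convergence is almost sure. Under (R2), $x_{t,i}\to q_\infty$ almost surely for each $i$ with $\alpha_{t,i}\log t\to0$.*

In the other direction, occasional runs of identical actions keep every faster agent moving.

**Lemma 7.** *Assume (R0), and let $\lambda=\limsup_t\alpha_{t,i}\log t>0$. Almost surely on $\{0<q_\infty<1\}$, the sequence $x_{t,i}$ diverges. If $\lambda=\infty$, then both $0$ and $1$ are among its limit points on that event.*

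We can now prove the main result.

**Theorem 3.** *Let the step sizes be nonincreasing and satisfy (R1).*

*(i) The model reaches consensus almost surely if and only if*
$$\sum_tm_t^2=\infty\qquad\text{or}\qquad M_t\log t\to0 .$$

*(ii) It reaches consensus in probability if and only if*
$$\sum_tm_t^2=\infty\qquad\text{or}\qquad M_t\to0 .$$

*Proof.* If $\sum_tm_t^2=\infty$, the limit in (R1) is zero, since a positive limit gives $m_t=O(1/t)$. Theorem 2 then yields almost sure consensus.

Now let $\sum_tm_t^2<\infty$, so that $\mathbb P(0<q_\infty<1)>0$ by Theorem 1. Both sufficiency claims follow from Lemma 6. If $M_t\log t\not\to0$, Lemma 7 applies to some agent. This proves necessity in (i).

Finally, suppose that $M_t\not\to0$. Then some agent $i$ has $\alpha_{t,i}\ge\alpha>0$ for all $t$. The conditional variance of its update gives
$$\mathbb E(x_{t+1,i}-x_{t,i})^2\ge\alpha^2\sum_jw_{ij}^2\,\mathbb E[x_{t,j}(1-x_{t,j})].$$
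Under consensus in probability the left side would tend to $0$, while the right side would tend to a positive multiple of $\mathbb E[q_\infty(1-q_\infty)]>0$. This proves necessity in (ii). ∎

Divergence here always means disagreement. The weighted average $q_t$ converges, so on any path where an opinion diverges, $\max_{i,j}|x_{t,i}-x_{t,j}|$ does not tend to zero.

### D. Classification of the sample paths

An agent with large steps has little weight in $q_t$. Nevertheless, $q_t$ controls its expected opinion on average over a block.

**Lemma 8.** *Assume (R0), and let $y_t=\Phi(t,s)x_s$. For every $u\ge s$,*
$$\sum_{u\le t<u^+}\|y_t\|_1\le C\ell_u\,q_s .$$

**Theorem 4.** *Let the step sizes be nonincreasing and satisfy (R2).*

*(i) Up to null sets, $\{q_\infty=0\}=H_0$ and $\{q_\infty=1\}=H_1$.*

*(ii) The probability of $H_0\cup H_1$ is one if $\sum_tm_t^2=\infty$, zero if $\sum_t\rho_{t,i}=\infty$ for some $i$, and strictly between zero and one otherwise.*

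*(iii) Almost surely outside $H_0\cup H_1$, the opinion $x_{t,i}$ converges if and only if $\alpha_{t,i}\log t\to0$. Its limit is then $q_\infty\in(0,1)$.*

*Proof.* (i) Condition (R2) gives $\sum_tm_t=\infty$, so $H_0\subseteq\{q_\infty=0\}$. If $\sum_tm_t^2=\infty$, the limit in (R1) is zero, and the reverse inclusion was shown in the proof of Theorem 2. Assume therefore that $\delta_0<\infty$.

For large $s$, equation (3) and Lemma 5(ii) give
$$\mathrm{Var}(q_\infty\mid\mathcal F_s)\le\sum_{t\ge s}\sum_jb_{t,j}^2\,y_{t,j}\le C\sum_{t\ge s}m_t^2\|y_t\|_1\le Cq_s\delta_s .$$
For the last step, split $[s,\infty)$ into consecutive blocks and use Lemma 8 and (6). By the Cauchy–Schwarz inequality,
$$\mathbb P(q_\infty>0\mid\mathcal F_s)\ge\frac{q_s}{q_s+C\delta_s}.$$
Lévy's law now implies that
$$q_s/\delta_s\to0\quad\text{almost surely on }\{q_\infty=0\}.\tag{9}$$

Suppose first that the limit in (R1) is positive. Then $\delta_s\le Cm_s$, so (9) gives $q_{s+1}=o(m_s)$. By (3) and (7), however, $q_{s+1}\ge cm_s$ whenever $a_s\ne\mathbf 0$. Hence $H_0$ occurs.

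Suppose next that the limit is zero. Apply Lemma 3 at a time $t\in[s,s^+)$ and condition on $\mathcal F_s$. This gives
$$\mathbb P(H_0^c\mid\mathcal F_s)\le(N+C/\delta_{s^+})\|y_t\|_1 .$$
By (6), $\delta_s\le\delta_{s^+}+Cm_s\le C\delta_{s^+}$. Averaging over $t\in[s,s^+)$ and using Lemma 8, we obtain
$$\mathbb P(H_0^c\mid\mathcal F_s)\le C(q_s+q_s/\delta_s).$$
By (9) and Lévy's law, $H_0$ again occurs almost surely on $\{q_\infty=0\}$. The statement for $H_1$ is symmetric.

(ii) By (i) and Theorem 1, the probability is one exactly when $\sum_tm_t^2=\infty$. If $\sum_t\rho_{t,i}=\infty$, then (2) and the conditional Borel–Cantelli lemma show that agent $i$ takes both actions infinitely often, almost surely. If all these series converge, then
$$\mathbb P(a_t=\mathbf 0\text{ for all }t)=\prod_{t,i}(1-\rho_{t,i}x_{0,i})>0 .$$

(iii) Combine (i) with Lemmas 6 and 7. ∎

**Corollary 1.** *Let $N\ge2$. Suppose that agent $1$ keeps a running average, $\alpha_{t,1}=1/(t+2)$, and that all other agents use constant step sizes. Then, almost surely, $x_{t,1}$ converges to a point of $(0,1)$, while every other opinion has lower limit $0$ and upper limit $1$.*

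*Proof.* Condition (R2) holds, and $\rho_{t,1}=1/(t+1)$ is not summable. Apply Theorem 4 and Lemma 7. ∎

If all agents used constant steps, or if all kept running averages, Theorem 3 would give almost sure consensus.

### E. Non-monotone step sizes on reversible networks

**Theorem 5.** *Suppose that $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$. Let the step sizes be arbitrary numbers in $[0,\bar\alpha]$, where $0<\bar\alpha<1$. Then the model herds in probability if and only if*
$$\sum_t\Big(\sum_i\nu_{t+1,i}\,\alpha_{t,i}\Big)^2=\infty .$$

*Proof.* The series is $\sum_t\|b_t\|_1^2$, so by Lemma 2 it suffices to verify (5). We use a potential related to that of [20]. With respect to $\langle g,h\rangle=\sum_j\pi_jg_jh_j$, the matrix $I-W$ is self-adjoint with spectrum in $[0,2]$. Let $G$ be its inverse on $\mathbf 1^\perp$.

Fix $T$ and $i$. Put $\phi_{t,j}=(\Phi(T,t)_{ij}-\nu_{t,j})/\pi_j$ and $g_t=A_t\phi_{t+1}$. Then $\phi_t\in\mathbf 1^\perp$, and reversibility turns (4) into $\phi_t=\phi_{t+1}-(I-W)g_t$. Therefore
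$$\langle\phi_{t+1},G\phi_{t+1}\rangle-\langle\phi_t,G\phi_t\rangle=2\langle\phi_{t+1},g_t\rangle-\langle g_t,(I-W)g_t\rangle\ge2(\bar\alpha^{-1}-1)\langle g_t,g_t\rangle .$$
Summing gives $\sum_{t<T}\langle g_t,g_t\rangle\le C$. The summand in (5) equals $(\sum_j\pi_j|g_{t,j}|)^2$, which is at most $\langle g_t,g_t\rangle$. ∎

## V. Herding in Mean without Almost Sure Convergence

The criticism in [6] concerns the passage from mean square to almost sure convergence. The counterexample given there is not a trajectory of the RA model. With agent-specific step sizes, the model itself provides one.

**Theorem 6.** *On every strongly connected network with $N\ge2$ there are nonincreasing step sizes, with $\ell_{t+1}-\ell_t\in\{0,1\}$, for which the model herds in $r$th mean for every $r>0$, while $x_t$ diverges almost surely.*

*Proof.* Give agents $2,\dots,N$ the step size $1/2$. Let $\alpha_{t,1}=1/\ell_t$ with $\ell_0=2$, and alternate between two kinds of stretches.

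- Keep $\ell_t$ constant until the sum of $\ell_t^{-2}$ over the stretch exceeds $1$.
- Increase $\ell_t$ by $1$ at each step until the sum of $\rho_{t,1}$ over the stretch exceeds $1$.

On a stretch of the second kind that starts at $s$, we have $\rho_{t,1}=\rho_{s,1}(\ell_s-1)/(\ell_t-1)$. The stretch is thus finite, because the harmonic series diverges.

By construction $\sum_tm_t^2=\infty$, so Theorem 1 gives herding in $r$th mean. Also $\sum_t\rho_{t,1}=\infty$, so by (2) agent $1$ almost surely takes both actions infinitely often. Choose $i\ne1$ with $w_{i1}>0$. Then $x_{t,i}\ge\eta/2$ infinitely often, and $x_{t,i}\le1-\eta/2$ infinitely often. Hence $x_{t,i}$ tends neither to $0$ nor to $1$. Since it converges in probability to $q_\infty\in\{0,1\}$, it almost surely has no other limit either. ∎

For $N=1$, the same sequence $1/\ell_t$ gives an urn in which one color dominates almost surely while both are drawn infinitely often. Some regularity is therefore needed in Theorem 4(i), even for one agent.

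## VI. Conclusions

The RA model has two routes to consensus. If even the smallest step size is large enough, the noise drives everybody to the same extreme and then disappears. If even the largest is small enough, everybody averages the noise away. For nonincreasing step sizes satisfying (R1), there is no third route. A population that mixes long and short memories can miss both, and it then stays divided with positive probability. This happens with a linear update rule, on a strongly connected network in which nobody stops listening.

Two questions remain open. Theorem 6 shows that the criterion of Theorem 3(i) does not extend to all nonincreasing sequences, and we have no exact replacement for it in that generality. We also do not know whether (R2) can be weakened to (R1) in Theorem 4.

## Appendix

**Proof of Lemma 1.** Let $\mu_0,\dots,\mu_T\in[-1,1]^N$ be any solution of (4), and put $g_{t,j}=\alpha_{t,j}\mu_{t+1,j}/\pi_j$. We first show that
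$$\sum_{t<T}\big(\max_jg_{t,j}-\min_jg_{t,j}\big)^2\le C.\tag{10}$$
Define
$$\mathcal E_t(\mu)=\sum_j\frac{\alpha_{t,j}\mu_j^2}{\pi_j},\qquad \mathcal D_t=\sum_{i,j}\pi_iw_{ij}(g_{t,i}-g_{t,j})^2 .$$
Equation (4) reads $\mu_{t,j}=\mu_{t+1,j}+\pi_jd_j$, where $\pi_jd_j=\sum_i\pi_iw_{ij}(g_{t,i}-g_{t,j})$. Both marginals of $(\pi_iw_{ij})$ equal $\pi$. Hence $2\sum_j\pi_jg_{t,j}d_j=-\mathcal D_t$, and Jensen's inequality gives $\sum_j\pi_jd_j^2\le\mathcal D_t$. Expanding the squares in $\mathcal E_t(\mu_t)$, we find
$$(1-M_0)\mathcal D_t\le\mathcal E_t(\mu_{t+1})-\mathcal E_t(\mu_t)\le\mathcal E_{t+1}(\mu_{t+1})-\mathcal E_t(\mu_t)+\sum_j\frac{\alpha_{t,j}-\alpha_{t+1,j}}{\pi_j}.$$
The second inequality uses monotonicity and $|\mu_{t+1,j}|\le1$. The right side telescopes, so $\sum_{t<T}\mathcal D_t\le C$. Since $W$ is irreducible, (10) follows.

Now take $\mu_t^\top=e_i^\top\Phi(T,t)-\nu_t^\top$. Its entries sum to zero, so $\min_jg_{t,j}\le0\le\max_jg_{t,j}$. Therefore
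$$\|\mu_{t+1}^\top A_t\|_1=\sum_j\pi_j|g_{t,j}|\le\max_jg_{t,j}-\min_jg_{t,j},$$
and (10) gives (5).

Next take $\mu_t=\nu_t$. Then $\min_jg_{t,j}\le m_t/\min_j\pi_j$, so
$$m_t\le\|b_t\|_1=\sum_j\pi_jg_{t,j}\le Cm_t+\max_jg_{t,j}-\min_jg_{t,j}.$$
Together with (10), this proves the second claim. ∎

**Proof of Lemma 2.** Let $Z,Z'$ be independent lineages started at agents $i,j$ at time $T$. For $s\le T$,
$$\mathbb E[x_{T,i}(1-x_{T,j})]=\mathbb E\big[x_{s,Z_s}(1-x_{s,Z'_s});\ \text{no collision at steps }s,\dots,T-1\big].\tag{11}$$
To see this for one step, expand both factors using (1). A term $a_{t,k}(1-a_{t,k})$ vanishes. In every other term, conditional independence lets us replace the actions by the corresponding opinions. Iteration gives (11).

Suppose that $\sum_t\|b_t\|_1^2<\infty$, and choose $s$ with $\sum_{t\ge s}\|b_t\|_2^2\le1/2$. Start both lineages independently from $\nu_T$. They collide at step $t$ with probability $\|b_t\|_2^2$. By (2), all coordinates of $x_s$ lie in $[\varepsilon,1-\varepsilon]$ for a deterministic $\varepsilon>0$. Thus (11) gives $\mathbb E[q_T(1-q_T)]\ge\varepsilon^2/2$ for all $T\ge s$, and so $\mathbb P(0<q_\infty<1)>0$.

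Suppose instead that the series diverges, so that $S_T=\sum_{t<T}\|b_t\|_2^2\to\infty$. Start the lineages at $i$ and $j$, and let them continue independently after collisions. Let $Y$ be the number of collisions and $p_t$ the probability of a collision at step $t$. By (5), $p_t=(b_t+\epsilon_t)^\top(b_t+\epsilon'_t)$, where $\sum_t\|\epsilon_t\|_2^2$ and $\sum_t\|\epsilon_t'\|_2^2$ are at most $C$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{t<v}p_t-S_v\Big|\le\Delta:=C\big(1+\sqrt{S_T}\big)\qquad(v\le T).$$
The same estimate holds for two lineages started at time $v$. Hence, given a collision at step $v$, the expected number of collisions at steps $t<v$ is at most $S_v+\Delta\le\sum_{t<v}p_t+2\Delta$. It follows that
$$\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2+4\Delta\,\mathbb EY .$$
For large $T$, Chebyshev's inequality gives $\mathbb P(Y=0)\le(1+4\Delta)/(S_T-\Delta)$, which tends to $0$.

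By (11), $\mathbb E[x_{T,i}(1-x_{T,j})]\to0$ for all $i,j$. Averaging with respect to $\nu_T$ shows that $q_\infty\in\{0,1\}$. Since $|x-y|\le x(1-y)+y(1-x)$ on $[0,1]^2$, we also get $\mathbb E|x_{T,i}-q_T|\to0$. ∎

**Proof of Lemma 3.** Choose $\beta<1$ with $\ell_{t+1}-\ell_t\le\beta$ for all large $t$, and consider only such times. Put
$$U_{t,i}=\sum_{v\ge t}\frac{\rho_{v,i}}{\rho_{t,i}}=1+(1-\alpha_{t,i})U_{t+1,i}.$$
The products $R_v=\prod_{t\le u<v}(1-m_u)$ satisfy $\ell_vR_v-\ell_{v+1}R_{v+1}\ge(1-\beta)R_v$. Summing over $v\ge t$ gives
$$U_{t,i}\le\sum_{v\ge t}R_v\le\frac{\ell_t}{1-\beta}.\tag{12}$$

For $K\in\mathbb Z_{\ge0}^N$, write $(1-x)^K=\prod_i(1-x_i)^{K_i}$. Fix $T>s$. Let $K_{T,i}$ be the sum of independent Bernoulli variables with means $\rho_{v,i}/\rho_{T,i}$, $v\ge T$, chosen independently for each $i$ and independently of the actions. Then
$$\mathbb P(a_v=\mathbf 0\text{ for all }v\ge T\mid\mathcal F_T)=\prod_i\prod_{v\ge T}\Big(1-\frac{\rho_{v,i}}{\rho_{T,i}}x_{T,i}\Big)=\mathbb E\big[(1-x_T)^{K_T}\mid\mathcal F_T\big].$$
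For constant steps, a product of this form is the key device in [6].

Start $K_{T,i}$ lineages at each agent $i$ at time $T$, and merge lineages whenever they collide. Let $K_t$ be their occupation vector. Expanding as in (11), now using $(1-a_{t,j})^n=1-a_{t,j}$ for $n\ge1$, we obtain
$$\mathbb P(a_v=\mathbf 0\text{ for all }v\ge T\mid\mathcal F_s)=\mathbb E\big[(1-x_s)^{K_s}\mid\mathcal F_s\big].$$
Consequently,
$$\mathbb P(H_0^c\mid\mathcal F_s)\le\|x_s\|_1\,\mathbb E\|K_s\|_1.\tag{13}$$

After merging, at most one lineage arrives at $j$ in each step. Thus $\mathbb EK_{t,j}\le1+(1-\alpha_{t,j})\mathbb EK_{t+1,j}$, and backward induction gives $\mathbb EK_{t,j}\le U_{t,j}$.

Given $K_{t+1}$, some agent $i$ holds $n\ge\|K_{t+1}\|_1/N$ lineages, and some $j$ has $w_{ij}\ge1/N$. Each of these lineages reads $a_{t,j}$ with probability at least $\gamma=m_t/N$. The expected number lost by merging is therefore at least
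$$\mathbb E(\mathrm{Bin}(n,\gamma)-1)^+=\sum_{k=1}^{n-1}\gamma\big(1-(1-\gamma)^k\big)\ge\psi\big((n-1)\gamma\big),\qquad \psi(y)=\int_0^y(1-e^{-u})\,du .$$
Put $z_t=\mathbb E\|K_t\|_1-N$, which is nondecreasing in $t$. If $z_s>0$, Jensen's inequality gives, for $s\le t<T$,
$$z_{t+1}-z_t\ge\psi(m_tz_{t+1}/N^2)\ge c\,m_t^2z_{t+1}^2 .$$
The last step holds because the argument of $\psi$ is bounded, by (12). Hence $1/z_t-1/z_{t+1}\ge cm_t^2$. Summing, we get $z_s\le C/\sum_{s\le t<T}m_t^2$, which is trivially true also when $z_s\le0$. Insert this into (13) and let $T\to\infty$. ∎

**Proof of Lemma 4.** Put $h=\lceil\ell_s\rceil$, and choose an agent $o$ with $\alpha_{s,o}=m_s$. On $[s,s^+]$ all step sizes are at least $c/h$, and those of $o$ are at most $m_s$.

Start a lineage anywhere at time $s^+$. We may sample in advance the agents reached at its successive readings, which form a Markov chain with matrix $W$. With probability at least $\eta^N$, this chain reaches $o$ within $N-1$ moves. Given the chain, each stretch of $h$ steps contains a reading with conditional probability at least $1-e^{-c}$. So the lineage visits $o$ during $[s+Nh,s^+]$ with probability at least $c$. It then stays at $o$ down to time $s$ with probability at least $(1-m_s)^{2Nh}\ge c$. Thus
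$$f_{u,o}\ge cm_s\qquad(s\le u<s+Nh).$$

Suppose that $w_{ij}>0$ and that $f_{v,i}\ge cm_s$ for $s\le v<s+(d+1)h$. For $s\le u<s+dh$, iterating (4) and using monotonicity gives
$$f_{u,j}\ge\alpha_{u,j}\sum_{v=u+1}^{u+h}(1-\alpha_{u,j})^{v-u-1}\,\eta f_{v,i}\ge\eta c\,m_s\big(1-(1-\alpha_{u,j})^h\big)\ge c'm_s .$$
Every agent is reached from $o$ in at most $N-1$ such steps. Hence $f_{s,j}\ge cm_s$ for all $j$, whatever the starting law.

Starting from $\nu_{s^+}$ gives (7), because $\nu_{s,j}\ge(1-M_0)\nu_{s+1,j}$ and every column of $W$ has a positive entry. Starting from each single agent shows that column $o$ of $\Phi(s^+,s)$ has all entries at least $c$. Each block therefore contracts the $\ell^1$ distance between probability vectors by a factor $1-c$. Since $\nu_s^\top=\nu_t^\top\Phi(t,s)$, (8) follows. ∎

**Proof of Lemma 5.** (i) Put $F_j=\sum_{s\le v<t}f_{v,j}$. An agent $o$ with $\alpha_{s,o}=m_s$ has $F_o\le(t-s)m_s$. Summing (4) over time gives $w_{kj}F_k\le F_j+1$ for all $k,j$. Apply this along a path from each agent to $o$.

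(ii) As $W$ is irreducible, the equation $\zeta^\top(I-W)=\mathbf 1^\top-Ne_i^\top$ has a solution. After adding a multiple of $\pi$, we may assume that all $\zeta_j\ge1$. Thus
$$\sum_k\zeta_kw_{kj}=\zeta_j-1\qquad(j\ne i).$$
Let $J$ consist of $i$ and the agents with $\beta_j>0$. The latter satisfy $\alpha_{s,j}\le C/(s+1)\le Cm_s$. So there is a number $\theta\le C\alpha_{s,i}$ with $\alpha_{v,j}\le\theta$ for all $j\in J$ and $v\ge s$.

We claim that $f_{v,j}\le\theta\zeta_j$ for all $j$ and $s\le v<t$. This is immediate for $j\in J$. For $j\notin J$ we have $f_{t-1,j}=0$, and we proceed by backward induction. If the claim holds at $v>s$, then (4) gives
$$\frac{f_{v-1,j}}{\alpha_{v-1,j}}=\Big(\frac1{\alpha_{v,j}}-1\Big)f_{v,j}+\sum_kf_{v,k}w_{kj}\le\theta\Big(\frac{\zeta_j}{\alpha_{v,j}}-1\Big)\le\frac{\theta\zeta_j}{\alpha_{v-1,j}}.$$
The last inequality holds for all $v$ beyond some $s_0$, because $\beta_j=0$. This proves the first bound.

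For the second, choose $i$ with $\alpha_{s,i}=m_s$, take $v=s$, and let $t\to\infty$. By (8), $\mu_{s+1}\to\nu_{s+1}$, so $\|f_s\|_1\to\|b_s\|_1$. ∎

**Proof of Lemma 6.** Let $T_0=0$ and $T_{k+1}=T_k^+$. Fix $n$. For $t\in[T_k,T_{k+1})$ with $k\ge n$, put $s=T_{k-n}$. By (6) and (R0), $t-s\le C_n\ell_s\le C_n(s+1)$, so $\log s\sim\log t$.

Let $\mu$ be the law of a lineage started at $i$ at time $t$. Iterating $x_{v+1}=P_vx_v+A_vW(a_v-x_v)$ gives
$$x_{t,i}=\mu_s^\top x_s+D_t,\qquad D_t=\sum_{s\le v<t}f_v^\top W(a_v-x_v).$$
By (8), the first term is within $2(1-c)^n$ of $q_s$. The terms of $D_t$ are martingale differences bounded by $\|f_v\|_1$. Lemma 5(i) and the Azuma–Hoeffding inequality give
$$\mathbb P(|D_t|>\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2}{C_n\max_{s\le v<t}\|f_v\|_1}\Big).$$
The maximum is at most $M_s$. Under (R2) it is also at most $C\alpha_{s,i}$ for large $s$, by Lemma 5(ii). So the bound tends to zero if $M_t\to0$, and it is summable in $t$ under either of the two logarithmic hypotheses. In those cases the Borel–Cantelli lemma gives $D_t\to0$ almost surely. Letting $n\to\infty$ proves all three claims. ∎

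**Proof of Lemma 7.** Choose an infinite set $\mathcal T$ of times along which $\alpha_{t,i}\log t\to\lambda$. Fix a rational $\theta\in(0,1)$, and put
$$\gamma=\theta^N/2,\qquad \varepsilon=\frac1{2N\log(1/\gamma)},\qquad n=\lfloor\varepsilon\log t\rfloor .$$
Let $B_t$ be the event that $[t/2,t)$ contains $n$ consecutive times at which all agents take action $1$.

Generate the actions by comparing the opinions with independent uniform variables. Given $\mathcal F_s$, every later opinion is then a nonincreasing function of the later uniforms. By Harris' inequality [21], the expected product of such nonnegative functions is at least the product of their expectations. On $\{q_s>\theta\}$, (8) therefore gives, for all large $u$,
$$\mathbb E\Big[\prod_jx_{u,j}\Bigm|\mathcal F_s\Big]\ge\prod_j\big(\Phi(u,s)x_s\big)_j\ge2\gamma .$$
Call $u$ *good* if $\min_jx_{u,j}\ge\gamma$. It follows that every large $u$ is good with conditional probability at least $\gamma$.

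Place $L\sim t/(2n)$ disjoint intervals of length $n$ in $[t/2,t)$. With conditional probability at least $\gamma/2$, at least $\gamma L/2$ of them start at a good time. Opinions do not decrease while all actions equal $1$. Given the past, an interval that starts at a good time is thus filled with ones with probability at least $\gamma^{Nn}\ge t^{-1/2}$. The probability that $\lceil\gamma L/2\rceil$ such intervals occur and all fail is at most $(1-t^{-1/2})^{\gamma L/2}$, which tends to $0$.

Hence $\liminf_t\mathbb P(B_t\mid\mathcal F_s)\ge\gamma/2$ on $\{q_s>\theta\}$. By Fatou's lemma, the same lower bound holds for the conditional probability that $B_t$ occurs for infinitely many $t\in\mathcal T$. By Lévy's law, this event occurs almost surely on $\{q_\infty>\theta\}$.

During the run in $B_t$, the quantity $1-x_{u,i}$ is multiplied by at most $e^{-n\alpha_{t,i}}$. Along $\mathcal T$ this factor tends to $e^{-\varepsilon\lambda}<1$. As $\theta$ is arbitrary, almost surely on $\{q_\infty>0\}$ the only possible limit of $x_{t,i}$ is $1$, and $\limsup_tx_{t,i}=1$ if $\lambda=\infty$. By symmetry, on $\{q_\infty<1\}$ the only possible limit is $0$, and $\liminf_tx_{t,i}=0$ if $\lambda=\infty$. Both conclusions hold on $\{0<q_\infty<1\}$, which proves the lemma. ∎

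**Proof of Lemma 8.** We have $\nu_t^\top y_t=q_s$ for $t\ge s$, so (7) gives
$$y_{t,j}/\alpha_{t,j}\le C\ell_tq_s.\tag{14}$$
Put $Y_j=\sum_{u\le t<u^+}y_{t,j}$. If $\alpha_{u,o}=m_u$, then (14) and (6) give $Y_o\le C\ell_uq_s$.

If $w_{ij}>0$, the recursion $y_{t+1}=P_ty_t$ and monotonicity yield
$$\eta\,y_{t,j}\le(Wy_t)_i=y_{t,i}+\frac{y_{t+1,i}-y_{t,i}}{\alpha_{t,i}}\le y_{t,i}+\frac{y_{t+1,i}}{\alpha_{t+1,i}}-\frac{y_{t,i}}{\alpha_{t,i}}.$$
Summing over the block and applying (14) at time $u^+$, we get $\eta Y_j\le Y_i+C\ell_uq_s$. Iterating along a path from $o$ to each agent completes the proof. ∎

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] R. P. Abelson, "Mathematical models in social psychology," *Adv. Exp. Soc. Psychol.*, vol. 3, 1967.

[3] A. C. R. Martins, "Continuous opinions and discrete actions in opinion dynamics problems," *Int. J. Mod. Phys. C*, vol. 19, 2008.

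[4] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, 2013.

[5] A. Leshem and A. Scaglione, "The impact of random actions on opinion dynamics," arXiv:1704.01660.

[6] O. Abrahamsson, D. Danev, and E. G. Larsson, "Strong convergence of a random actions model in opinion dynamics," arXiv:2401.16574.

[7] R. Pemantle, "A time-dependent version of Pólya's urn," *J. Theoret. Probab.*, vol. 3, 1990.

[8] N. Sidorova, "Time-dependent Pólya urn," arXiv:1807.04844.

[9] G. Aletti, I. Crimaldi, and A. Ghiglietti, "Networks of reinforced stochastic processes: A complete description of the first-order asymptotics," arXiv:2206.07514.

[10] G. Aletti, I. Crimaldi, and A. Ghiglietti, "Networks of reinforced stochastic processes: Probability of asymptotic polarization and related general results," arXiv:2212.07687.

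[11] D. S. Hunter and T. Zaman, "Optimizing opinions with stubborn agents," *Oper. Res.*, vol. 70, 2022.

[12] Y. Dahiya, G. Kaur, and N. Sahasrabudhe, "Interacting stochastic systems with agent-based sampling and connection-based reinforcement," arXiv:2610.13884.

[13] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.*, vol. 3, 1975.

[14] J. F. C. Kingman, "The coalescent," *Stochastic Process. Appl.*, vol. 13, 1982.

[15] D. Lamberton, G. Pagès, and P. Tarrès, "When can the two-armed bandit algorithm be trusted?" *Ann. Appl. Probab.*, vol. 14, 2004.

[16] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*. Springer, 1999.

[17] D. Lamberton and G. Pagès, "How fast is the bandit?" *Stoch. Anal. Appl.*, vol. 26, 2008.

[18] D. Williams, *Probability with Martingales*. Cambridge Univ. Press, 1991.

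[19] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[20] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM J. Discrete Math.*, vol. 6, 1993.

[21] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
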